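# The Price of Interaction in Cost-Efficient Online Decision Making: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Rahbar, Åkerblom and Haghir Chehreghani measure the regret of a testing agent against the cheapest set of tests that certifies the correct decision. Their analysis assumes an oracle that returns this set, whereas an oracle that can be run must choose each test before seeing its outcome. We ask how much this costs, and answer the question for Naïve Bayes models with $m$ decisions in which every vector of test outcomes is possible. The worst-case unavoidable regret per time step is $\Theta(\sqrt m)$, however many tests there are. A deterministic polynomial-time oracle that uses neither costs nor probabilities performs at most $14\sqrt m$ unnecessary tests on every input. Conversely, $(\sqrt m-3)/4$ can be needed in expectation even when all parameters are known. If costs depend on test outcomes but not on the decision, the optimal competitive ratio is $\Theta(\log m)$. If they depend on the decision, no finite ratio is possible.

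## 1 Introduction

In *online decision making* (ODM), an agent receives a stream of cases and pays for tests on each case until the correct decision is certain. Rahbar et al. (2025) model this task as a combinatorial multi-armed bandit whose super arm is the set of tests performed. They allow the cost of a test to depend on both its outcome and the decision.

Medical diagnosis is their main example. Once a diagnosis is confirmed, an auditor can list the tests that confirmation required and call the others unnecessary. The physician had to order the tests without that list.

Both viewpoints occur in the framework. Its $\mathcal O(mn\sqrt{T\log T})$ regret bound, for $n$ tests, $m$ decisions and $T$ time steps, assumes a *perfect* oracle. This oracle optimizes over the super arms that are feasible for the current case, and so acts as the auditor. The implemented oracles, W-IG and W-EC², are *interactive* and act as the physician. Rahbar et al. treat the difference as a matter of computation. It is also a matter of information, since feasibility depends on outcomes that have not yet been observed.

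We therefore ask: **how many unnecessary tests must an interactive oracle perform?** Our contributions are the following.

1. We give an interactive oracle that performs at most $14\sqrt m$ unnecessary tests on every input (Theorem 5.1). Equivalently, every partition of the Boolean cube into $m$ subcubes is refined by a decision tree whose leaves fix at most $14\sqrt m$ additional coordinates.
2. We prove a matching $\Omega(\sqrt m)$ lower bound for randomized oracles that know all parameters (Theorem 5.4).
3. For costs that depend on the test and its outcome, we show that the optimal ratio to the perfect oracle is $\Theta(\log m)$ (Theorem 5.5).
4. We show that W-IG and W-EC² can perform $\Omega(m)$ unnecessary tests in expectation on instances where none are needed (Proposition 6.1).

## 2 Related Work

**Cost-efficient information acquisition.** Golovin et al. (2010) introduced EC². Jia et al. (2024) study exact identification when some outcomes are independent coin flips. Saettler et al. (2014) and Sabato (2018) treat outcome-dependent costs. For binary tests they approximate the worst-case cost within a factor logarithmic in the number of hypotheses, which here is $2^n$. These works compare against the best interactive policy, so they do not address the gap to a perfect oracle. The elimination step of our Algorithm 2 is a greedy rule in the style of the last two.

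**Priced information.** Comparison with the cheapest certificate was introduced by Charikar et al. (2002) and developed by Cicalese and Laber (2011). Their guarantees are multiplicative, and each test has a single price. Our main guarantee is additive. This matches the definition of regret and remains meaningful for decision-dependent costs.

**Subcube partitions.** Savický (2002), Göös et al. (2015) and Ambainis et al. (2016) separate decision trees from subcube partitions, the last almost quadratically in the largest codimension. Pabbaraju (2026) gives an optimal construction for the one-sided setting of unambiguous DNFs.

In terms of $m$, two upper bounds are standard. First, $m-1$ tests always suffice. Second, some part has codimension at most $\log_2 m$, and repeatedly testing such a part uses at most $\log_2 m$ times the necessary number of tests (compare Ehrenfeucht and Haussler, 1989). Neither bounds the number of unnecessary tests by $o(m)$, and we know of no earlier bound that does.

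Our notation $V(U)$ comes from the correspondence between subcube partitions and violator spaces (Brise and Gärtner, 2011). Our lower bounds use the pointer idea of Göös et al. (2015), and the second also uses the coset coding of Ozarow and Wyner (1984).

## 3 Problem Formulation

In each time step, a decision $y\in[m]$ is drawn independently from a distribution $P$. Given $y=j$, the outcomes $x_1,\dots,x_n$ are independent, with $x_i\sim\mathrm{Bernoulli}(\theta_{ij})$. Test $i$ costs $\mu_{ij}^{(q)}\in[0,1]$ when $y=j$ and $x_i=q$. Its mean cost is
$$\mu_{ij}\triangleq\theta_{ij}\,\mu_{ij}^{(1)}+(1-\theta_{ij})\,\mu_{ij}^{(0)}.$$

As in Rahbar et al. (2025), the set $\mathcal H=\{0,1\}^n$ of *hypotheses* is partitioned into $m$ known, nonempty *decision regions*, and $y$ is the index of the region containing $\mathbf x$. They call all $2^n$ hypotheses possible. We take this literally and **assume throughout that every hypothesis has positive probability**. We call such an instance *complete*. Section 5.2 explains what happens without this assumption.

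Region $j$ is then the support of a product distribution, so it is a subcube. It *fixes* the tests in its *signature*
$$\sigma_j\triangleq\{i:\theta_{ij}\in\{0,1\}\}$$
and leaves the other tests *free*. Conversely, every partition of $\mathcal H$ into subcubes gives a complete instance, for any positive $P$ and any values in $(0,1)$ of the free parameters. Two distinct regions always *conflict* at some test, meaning that they fix it to opposite values.

We identify a super arm with its set $S$ of tests. It is *feasible* if all hypotheses that agree with $\mathbf x$ on $S$ lie in one region. This holds exactly when $S\supseteq\sigma_y$. Hence $\sigma_y$ is an optimal super arm, and the suboptimality gap and the regret are
$$\Delta(S)=\sum_{i\in S\setminus\sigma_y}\mu_{iy},\qquad \mathrm{Regret}(T)=\sum_{t\in[T]}\Delta(S^{(t)}).$$
We call the tests in $S\setminus\sigma_y$ *wasted*.

An *interactive oracle* is a possibly randomized decision tree that never repeats a test and stops with a feasible super arm on every hypothesis. It selects test $i$ before seeing $x_i$, so its expected paid cost equals $\mathbb E\sum_{i\in S}\mu_{iy}$.

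**Limiting parameters.** For a fixed partition there are finitely many deterministic oracles, and their expected costs and gaps are continuous in $(P,\boldsymbol\theta)$. Randomized oracles are mixtures of these. It therefore suffices to prove a strict lower bound for deterministic oracles at boundary parameters, where some regions have probability zero and some free tests are constant. The bound then holds for all oracles on nearby complete instances.

## 4 Interactive Oracles for ODM

A region *survives* if it is consistent with the outcomes observed so far. The surviving regions form a subcube partition of the cube on the unperformed tests.

**Split-or-Scan.** Within this cube, identify a hypothesis with the set $U$ of tests on which it is $0$. Let $C(U)$ be the region containing it, and let $V(U)$ be the set of tests that $C(U)$ fixes to $1$.

If some test eliminates many regions whatever its outcome, we can afford to waste it. If there is no such test, the partition turns out to resemble a decision list, and we follow that list.

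> **Algorithm 1: Split-or-Scan**
>
> While the number $k$ of surviving regions is at least $2$:
>
> 1. For each unperformed test $i$, let $n_i^q$ be the number of surviving regions that fix $i$ to $q$. Rename the outcomes so that $n_i^0\le n_i^1$. Set $z=\max_i n_i^0$.
> 2. **Split.** If $z\ge\sqrt k/7$, perform a test with $n_i^0=z$.
> 3. **Scan.** Otherwise, for each $a\in V(\emptyset)$ compute $d_a=|V(\{a\})\cap V(\emptyset)|$. Perform the tests of $V(\emptyset)$ in nondecreasing order of $d_a$, stopping at the first outcome $0$.

**Eliminate-and-Verify.** Our second oracle is for costs $\mu_{ij}^{(q)}=c_i^{(q)}$ that do not depend on the decision. Let $c(j)\triangleq\sum_{i\in\sigma_j}\mu_{ij}$ be the cost of the perfect oracle under decision $j$.

> **Algorithm 2: Eliminate-and-Verify**
>
> While at least two regions survive:
>
> 1. Let $b$ be the least value of $c(j)$ among the survivors. Call the survivors with $c(j)\le 2b$ *candidates*.
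> 2. While at least two candidates survive, let $n_i^q$ count the surviving candidates that fix $i$ to $q$. Among tests with $n_i^0n_i^1>0$, perform one minimizing $c_i^{(0)}/n_i^1+c_i^{(1)}/n_i^0$.
> 3. Sort the unperformed tests in the last candidate's signature by the cost of the outcome that would contradict it, cheapest first. Perform them in this order, stopping at the first contradiction.

Given the regions as subcubes, both algorithms run in polynomial time. Neither uses $P$ or the free parameters.

## 5 Theoretical Analysis

### 5.1 Upper Bound on the Regret

**Theorem 5.1.** *Algorithm 1 wastes at most $14\sqrt m$ tests on every hypothesis. Hence $\mathrm{Regret}(T)\le14T\sqrt m$ for all costs and every sequence of cases.*

*Proof.* Consider one iteration, after the outcomes have been renamed. Every test is fixed to $0$ by at most $z$ regions, and $z\ge1$ because two regions conflict. Write $V_0=V(\emptyset)$. For $a\in V_0$, write $D_a=V(\{a\})\cap V_0$, so that $d_a=|D_a|$.

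The first lemma shows that the scanning order is nearly correct for hypotheses with a single zero. Its proof is in Appendix B.1.

**Lemma 5.2.** *For every $a\in V_0$:*

1. *At most $z$ tests $b$ satisfy both $b\in V(\{a\})$ and $a\in V(\{b\})$.*
2. *If $b\in V_0\setminus D_a$, then $|D_a\setminus D_b|\le z$. In particular, $d_a\le d_b+z$.*
3. *The set $X_a\triangleq\{b\in V_0:|d_b-d_a|\le z\}$ has at most $16z+1$ elements.*

The second lemma is the main step. It says that a test required by each of several zeros separately is almost always required by all of them together. The number of exceptions does not grow with the number of zeros. Its proof is in Appendix B.2.

**Lemma 5.3.** *Let $U\neq\emptyset$ and $I$ be disjoint sets of tests. If $I\subseteq V(\{l\})$ for every $l\in U$, and $I\cap V(U)=\emptyset$, then $|I|\le10z$.*

We show by induction on $k$ that at most $14\sqrt k$ further tests are wasted once $k$ regions survive. For $k=1$ the algorithm stops.

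A split wastes at most one test and leaves at most $k-z$ regions. Since $z\ge\sqrt k/7$,
$$1+14\sqrt{k-z}\le1+14\sqrt k-\frac{7z}{\sqrt k}\le14\sqrt k .$$

Now consider a scan, and let $U$ be the zero set of the true hypothesis. If the scan sees no zero, the true region is $C(\emptyset)$. Nothing is wasted and the algorithm stops. Otherwise, let $a$ be the test at which the scan stops.

*Wasted tests.* Let $I$ be the set of wasted tests of this scan that lie outside $X_a$. Every $b\in I$ precedes $a$, has outcome $1$, and satisfies $d_b<d_a-z$. Since $b$ is wasted, $b\notin V(U)$. Fix such a $b$ and any $l\in U$.

- If $l\notin V_0$, then $C(\{l\})=C(\emptyset)$, so $b\in V(\{l\})$.
- If $l\in V_0$, then $l$ does not precede $a$. Thus $d_l\ge d_a>d_b+z$, and Lemma 5.2(2) gives $b\in V(\{l\})$.

Lemma 5.3 now gives $|I|\le10z$. The scan therefore wastes at most $10z+16z+1\le27z$ tests.

*Surviving regions.* The region $C(\{a\})$ survives the scan. Every other survivor conflicts with it at an unperformed test $b\in V(\{a\})$, and so fixes $b$ to $0$.

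By Lemma 5.2(1), at most $z$ of these tests $b$ have $a\in V(\{b\})$. Each remaining one lies in $V_0$, since otherwise $V(\{b\})=V_0$ would contain $a$. It comes after $a$ in the order and has $a\notin D_b$, so $d_a\le d_b\le d_a+z$. Hence it belongs to $X_a\setminus\{a\}$.

There are thus at most $17z$ choices of $b$, and at most $1+17z^2\le18z^2<k$ survivors. By induction, the total waste is at most
$$27z+14\sqrt{18}\,z<87z<14\sqrt k .\qquad\blacksquare$$

### 5.2 Lower Bound on the Regret

**Theorem 5.4.** *For every $m\ge9$ there is a complete instance with unit costs and at most $m$ decisions on which every interactive oracle wastes at least $(\sqrt m-3)/4$ tests in expectation. Hence every agent that uses interactive oracles has $\mathbb E[\mathrm{Regret}(T)]\ge T(\sqrt m-3)/4$.*

*Proof.* Let $H=\lfloor\sqrt m\rfloor-1$, and take two lists of tests, $a_1,\dots,a_H$ and $b_1,\dots,b_H$. Define the following regions.

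- $C_0$: every test in list $a$ is $1$.
- $C_s$, for $s\in[H]$: the first zero of list $b$ is at $s$, and $a_s=0$.
- For $s\ne i$: the first zero of list $b$ is at $s$, $a_s=1$, and the first zero of list $a$ is at $i$.
- For $i\in[H]$: list $b$ has no zero, and the first zero of list $a$ is at $i$.

These $H^2+H+1\le m$ subcubes partition $\mathcal H$. Take limiting parameters in which $C_0$ has probability $1/2$, each $C_s$ has probability $1/(2H)$, and all free tests are $1$. The hypothesis is then either all ones or has zeros exactly at $a_s$ and $b_s$.

Fix a deterministic oracle. On the all-ones hypothesis it performs all of list $a$ and some number $B$ of tests from list $b$. Those $B$ tests are wasted.

Consider the $H-B$ indices $s$ for which this run omits $b_s$. Under $C_s$, the oracle follows the same run until it reaches $a_s$, and all earlier tests from list $a$ are wasted. Summed over these indices, the waste is at least $\binom{H-B}{2}$. The expected waste is therefore at least
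$$\frac B2+\frac1{2H}\binom{H-B}{2}\ \ge\ \frac1{2H}\binom H2=\frac{H-1}{4}>\frac{\sqrt m-3}{4},$$
where we used $\binom H2-\binom{H-B}2\le BH$. The bound carries over to nearby complete instances.

Given the earlier time steps, an online agent acts as a randomized interactive oracle on an independent case. Summing over time steps proves the regret bound. $\blacksquare$

The construction uses only $2H$ tests. Choosing a smaller $H$ when necessary shows that the worst-case optimal gap with at most $n$ tests and $m$ decisions is $\Theta(\min\{n,\sqrt m\})$.

Theorem 5.4 does not contradict the regret bound of Rahbar et al. It shows that their perfect oracle cannot be replaced by an interactive one, even with unlimited computation.

The square root depends on completeness. Suppose that impossible hypotheses are allowed and are ignored in the definition of feasibility. Then $m-1$ tests still suffice, because testing a conflict eliminates a region. However, if $\mathbf x$ is a uniformly random unit vector in $\{0,1\}^m$, one test certifies the decision while finding it takes at least $m/2$ tests on average. The worst-case gap is then $\Theta(m)$.

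### 5.3 Competitive Ratio

In the instance of Theorem 5.4, let test $i$ cost $0$ under decision $j$ if $i\in\sigma_j$, and $1$ otherwise. The perfect oracle pays nothing, while every interactive oracle pays $\Omega(\sqrt m)$. Decision-dependent costs therefore admit no finite ratio. Outcome-dependent costs do.

**Theorem 5.5.** *Suppose that $\mu_{ij}^{(q)}=c_i^{(q)}$ for all $i,j,q$.*

1. *Algorithm 2 pays at most $(8\ln m+14)\,c(y)$ on every hypothesis.*
2. *For every $m\ge2^{14}$ there is a complete instance of this form, with at most $m$ decisions and $\mathbb E[c(y)]>0$, on which every interactive oracle has expected cost at least $\frac{\log_2m-14}{196}\,\mathbb E[c(y)]$.*

*Proof.* We prove the first part here and the second in Appendix B.3.

Consider step 2 when $k\ge2$ candidates survive. Every pair conflicts, and each candidate has signature cost at most $2b$. Hence
$$\sum_i n_i^0n_i^1\ge\binom k2,\qquad \sum_i\big(c_i^{(0)}n_i^0+c_i^{(1)}n_i^1\big)\le2bk .$$
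The selected test therefore satisfies $c_i^{(0)}/n_i^1+c_i^{(1)}/n_i^0\le4b/(k-1)$. Outcome $q$ eliminates $r=n_i^{1-q}\le k-1$ candidates and costs at most
$$\frac{4br}{k-1}\le4b\Big(\frac1{k-1}+\dots+\frac1{k-r}\Big).$$
Step 2 thus costs at most $4b(1+\ln m)$ in total.

In step 3, the outcomes that agree with the last candidate cost at most $2b$. If all agree, the algorithm stops. Otherwise, let $b'$ be the least signature cost among the regions that still survive. All candidates have been eliminated, so $b'>2b$. Each survivor conflicts with the last candidate at the contradicting test or at a later test in the sorted order. The contradicting outcome therefore costs at most $b'$.

The successive minimum signature costs more than double and never exceed $c(y)$, so they sum to at most $2c(y)$. The total cost is at most $\big(4(1+\ln m)+2+1\big)\cdot2c(y)$. $\blacksquare$

## 6 Comparison with W-IG and W-EC²

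With unit costs, W-IG selects the test that most reduces the entropy of $y$ in expectation. W-EC² joins hypotheses from different regions by edges weighted by the product of their posterior probabilities. It selects the test that cuts the most weight in expectation, where an edge is cut when one of its endpoints is contradicted.

**Proposition 6.1.** *For every $m\ge4$ there is a complete instance with unit costs and $m$ decisions on which some interactive oracle wastes nothing, while W-IG and W-EC², run with the true parameters, each waste at least $(m-3)/2$ tests in expectation.*

*Proof.* Let $n=m-1$. Region $j<m$ consists of the hypotheses whose first zero is at $j$, and region $m$ is the all-ones hypothesis. Testing in the order $1,2,\dots$ wastes nothing.

Let $P$ be strictly increasing and close to uniform, and consider the limit in which free tests are $1$. Then $x_j=0$ exactly when $y=j$. Suppose that tests $n,\dots,i+1$ have returned $1$. The posterior probabilities satisfy $p_1<\dots<p_i<p_m$, so $p_i<1/2$.

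The information gain of a test $j\le i$ is the binary entropy of $p_j$, which is uniquely maximized at $j=i$. Its EC² gain is $\phi(p_j)$, where $\phi(p)=pw+p(1-p)^2$ and $w\ge p_i(1-p_i)$ is the total remaining edge weight. For $p\le p_i$,
$$\phi'(p)=w+(1-p)(1-3p)\ge(1-p)(1-2p)>0 .$$
Both oracles therefore strictly prefer test $i$. By continuity, on nearby complete instances they also test in the order $n,n-1,\dots$ for as long as they see ones.

Under decision $j<m$, they waste all $m-1-j$ tests after $j$ with probability tending to one. Under the uniform distribution this averages to $(m-1)(m-2)/(2m)>(m-3)/2$. $\blacksquare$

## 7 Conclusion

On complete instances, the worst-case price of choosing tests before seeing their outcomes is $\Theta(\sqrt m)$ per time step. An oracle that learns nothing attains this order. For costs that depend only on the test and its outcome, the worst-case multiplicative price is $\Theta(\log m)$.

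We have not determined the sharp constants. Our logarithmic lower bound also uses different costs for the two outcomes of a test, and we leave open whether it holds when each test has a single cost.

## References

- A. Ambainis, M. Kokainis, and R. Kothari. Nearly optimal separations between communication (or query) complexity and partitions. *CCC*, 2016.
- Y. Brise and B. Gärtner. Clarkson's algorithm for violator spaces. *Computational Geometry*, 2011.
- M. Charikar, R. Fagin, V. Guruswami, J. Kleinberg, P. Raghavan, and A. Sahai. Query strategies for priced information. *Journal of Computer and System Sciences*, 2002.
- F. Cicalese and E. Laber. On the competitive ratio of evaluating priced functions. *Journal of the ACM*, 2011.
- A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Information and Computation*, 1989.
- D. Golovin, A. Krause, and D. Ray. Near-optimal Bayesian active learning with noisy observations. *NeurIPS*, 2010.
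- M. Göös, T. Pitassi, and T. Watson. Deterministic communication vs. partition number. *FOCS*, 2015.
- S. Jia, F. Navidi, V. Nagarajan, and R. Ravi. Optimal decision tree and adaptive submodular ranking with noisy outcomes. *JMLR*, 2024. arXiv:2312.15357.
- L. Ozarow and A. Wyner. Wire-tap channel II. *AT&T Bell Laboratories Technical Journal*, 1984.
- C. Pabbaraju. Optimal unambiguous DNFs and Alon-Saks-Seymour. arXiv:2608.02533, 2026.
- A. Rahbar, N. Åkerblom, and M. Haghir Chehreghani. Cost-efficient online decision making: A combinatorial multi-armed bandit approach. *TMLR*, 2025. arXiv:2308.10699.
- S. Sabato. Submodular learning and covering with response-dependent costs. *Theoretical Computer Science*, 2018. arXiv:1602.07120.
- A. Saettler, E. Laber, and F. Cicalese. Trading off worst and expected cost in decision tree problems and a value dependent model. arXiv:1406.3655, 2014.
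- P. Savický. On determinism versus unambiguous nondeterminism for decision trees. ECCC TR02-009, 2002.

## A Nomenclature

| Notation | Description |
|---|---|
| $n,\ m,\ T$ | Numbers of tests, decisions and time steps |
| $\sigma_j,\ c(j)$ | Tests fixed by region $j$, and their total cost |
| $C(U)$ | Region containing the hypothesis with zero set $U$ |
| $V(U)$ | Tests that $C(U)$ fixes to $1$ |
| $z$ | Largest number of surviving regions that fix one test to $0$ |
| $V_0,\ D_a,\ d_a$ | $V(\emptyset)$, the set $V(\{a\})\cap V_0$, and its size |
| $U+i,\ U-i$ | $U\cup\{i\}$ and $U\setminus\{i\}$ |

## B Additional Proofs

The region $C(U)$ can fix a test to $0$ only if that test lies in $U$. We also use two consequences of the fact that distinct regions conflict.

**(F1)** If $C(U)\ne C(U')$, the two regions conflict at a test in the symmetric difference of $U$ and $U'$.

**(F2)** Let $i\notin U$. If $i\in V(U)$, then $C(U+i)$ fixes $i$ to $0$. Otherwise $C(U+i)=C(U)$.

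### B.1 Proof of Lemma 5.2

For distinct $a,b\in V_0$, the region $C(\{a\})$ fixes $a$ to $0$ and so differs from $C(\{b\})$. By (F1),
$$a\in D_b\quad\text{or}\quad b\in D_a.\tag{1}$$

*Part 1.* For each such $b$, (F2) shows that the tests fixed to $0$ by $C(\{a,b\})$ are exactly $a$ and $b$. These regions are distinct, so there are at most $z$ of them.

*Part 2.* We may assume $b\ne a$. Then $C(\{a,b\})=C(\{a\})$, and $a\in D_b$ by (1). Let $h\in D_a\setminus D_b$, so that $h\notin\{a,b\}$ and $C(\{b,h\})=C(\{b\})$. It follows that $h\in V(\{a,b\})$ and $a\in V(\{b,h\})$.

By (F2), $C(\{a,b,h\})$ fixes both $a$ and $h$ to $0$. Different tests $h$ give different regions, so there are at most $z$ such tests.

*Part 3.* By (1), some $e\in X_a$ has $|D_e\cap X_a|\ge(|X_a|-1)/2$. Let
$$Y=\{b\in D_e\cap X_a:e\notin D_b\}.$$
Part 1 gives $|Y|\ge(|X_a|-1)/2-z$, so it suffices to prove $|Y|\le7z$. Assume that $Y$ is nonempty.

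By part 1 again, $\sum_{b\in Y}|D_b\cap Y|\le\binom{|Y|}2+z|Y|/2$. Hence some $b\in Y$ has $|D_b\cap Y|\le(|Y|+z)/2$. Since $Y\subseteq D_e$, this gives $|D_e\setminus D_b|\ge(|Y|-z)/2$. Since $e\notin D_b$, part 2 gives $|D_b\setminus D_e|\le z$. Both $e$ and $b$ lie in $X_a$, so
$$2z\ge d_e-d_b\ge\frac{|Y|-z}{2}-z .$$
Thus $|Y|\le7z$. $\blacksquare$

### B.2 Proof of Lemma 5.3

If $|U|=1$, then $I$ is empty. Assume $|U|\ge2$. We find two tests in $U$ and charge all of $I$ to the regions that fix one of them to $0$.

**A chain of subsets.** For $W\subseteq U$, let $N(W)=I\setminus V(W)$. These are the tests of $I$ that are free in $C(W)$. For $e\in W$, let
$$L_e(W)=N(W)\cap V(W-e),\qquad g(W)=\min_{e\in W}|L_e(W)| .$$
Starting from $U$, repeatedly delete an element attaining this minimum, until one element remains. Let $\{l,l'\}$ be the two-element member of the resulting chain. Every member except the last contains both $l$ and $l'$.

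**Special regions.** Call a region *special* if it fixes $l$ or $l'$ to $0$ and fixes at most four tests of $I$ to $0$. There are at most $2z$ special regions. Let $I'$ consist of the tests of $I$ that no special region fixes to $0$. Then
$$|I\setminus I'|\le8z.\tag{2}$$
The *score* of a region is the number of tests of $I'$ that it fixes to $1$.

**Claim.** *For every chain member $W$ with $|W|\ge2$, at least $g(W)$ special regions have the same score as $C(W)$.*

We first deduce the lemma from the claim. Along the chain, the score of $C(W)$ starts at $0$ and ends at $|I'|$, by the two hypotheses on $I$. It rises by at most $g(W)$ in the step leaving $W$.

Let $s_v$ be the number of special regions of score $v$. For an integer $0\le p<|I'|$, take the last chain member $W$ whose score $v$ is at most $p$. Then
$$v\le p<v+g(W)\le v+s_v .$$
The intervals $[v,v+s_v)$ therefore cover $\{0,\dots,|I'|-1\}$, so $|I'|\le\sum_vs_v\le2z$. Together with (2), this gives $|I|\le10z$.

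**Proof of the claim.** Assume $g=g(W)>0$. Both $C(W-l)$ and $C(W-l')$ differ from $C(W)$. By (F1), $C(W)$ fixes $l$ and $l'$ to $0$. For $Y\subseteq N(W)$, define
$$A(Y)=C\big((W-l)\cup Y\big),\qquad B(Y)=C\big((W-l')\cup Y\big).$$

Since $C(W\cup Y)=C(W)$, (F1) shows that $A(Y)$ fixes $l$ to $1$ and $B(Y)$ fixes $l'$ to $1$. The two regions differ, because $B(Y)$ contains a hypothesis in which $l$ is $0$. By (F1) they conflict at $l$ or $l'$, so one of them fixes $l$ or $l'$ to $0$. Consequently,
$$\text{if }|Y|\le4,\text{ then }A(Y)\text{ or }B(Y)\text{ is special.}\tag{3}$$

The sets $L_l(W)$ and $L_{l'}(W)$ each have at least $g$ elements. Hence there are $g$ pairwise disjoint sets $Y\subseteq N(W)$ of size at most two, each meeting both of them. To obtain these, use singletons from the intersection and then pairs from the two differences.

For such a $Y$, we have $A(Y)\ne C(W-l)$ and $B(Y)\ne C(W-l')$. By (F1), each of $A(Y)$ and $B(Y)$ fixes some test of $Y$ to $0$. Neither fixes a test of $I\setminus Y$ to $0$. Different sets $Y$ therefore give different regions.

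It remains to show that, for each such $Y$, one of $A(Y)$ and $B(Y)$ is special and has the same score as $C(W)$. Form $Y'$ by adding to $Y$:

- one test of $N(W)\cap I'$ that $A(Y)$ fixes to $1$, if there is one;
- one test of $N(W)\cap I'$ that $B(Y)$ fixes to $1$, if there is one.

Then $|Y'|\le4$. By (3) and symmetry, we may assume that $A(Y')$ is special. It fixes no test of $I'$ to $0$, so the tests of $Y'\setminus Y$ are free in it. Thus $A(Y)=A(Y')$, and $A(Y)$ is special.

This region contains a hypothesis that is $0$ on all of $Y'$, so it fixes no test of $Y'$ to $1$. By the construction of $Y'$, it therefore fixes no test of $N(W)\cap I'$ to $1$.

Now let $h\in V(W)\cap I'$, and suppose that $A(Y)$ does not fix $h$ to $1$. By (F2), $A(Y)$ contains $((W-l)\cup Y)+h$. Since $A(Y)$ fixes $l$ to $1$, (F2) shows that $C((W\cup Y)+h)$ fixes $l$ to $0$. That region also fixes $h$ to $0$, because $h\in V(W)=V(W\cup Y)$. It fixes at most three tests of $I$ to $0$, so it is special. This contradicts $h\in I'$.

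The tests of $I'$ that $A(Y)$ fixes to $1$ are thus exactly those of $V(W)\cap I'$. Its score equals that of $C(W)$, which proves the claim. $\blacksquare$

### B.3 Proof of Theorem 5.5(2)

Let $G=\lfloor(\log_2m)/7\rfloor\ge2$. Choose $M\in\mathbb F_2^{G\times5G}$ such that every nontrivial linear combination of its rows has weight greater than $G$. Such a matrix exists, because a uniformly random one fails with probability at most
$$2^{G}\,2^{-5G}\sum_{t\le G}\binom{5G}{t}\le2^{(5h_2(1/5)-4)G}<1,$$
where $h_2$ is the binary entropy function.

The rows of $M$ and any $G$ distinct unit vectors are linearly independent. Hence, for uniform $u\in\mathbb F_2^{5G}$, the vector $Mu$ and any $G$ coordinates of $u$ are jointly uniform.

**The instance.** Each group $g\in[G]$ has two *gate* tests $a_{g,0},a_{g,1}$ and a *key* of $5G$ tests. A gate costs $1$ when its outcome is $1$, and $0$ otherwise. A key test always costs $1/G$.

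For $g\in[G]$ and $u\in\mathbb F_2^{5G}$, put $s=Mu$. The *main region* $(g,u)$ fixes both gates of $g$ to $1$, the key of $g$ to $u$, and $a_{h,s_h}$ to $0$ for every $h\ne g$. The main regions are pairwise disjoint, and each has signature cost $7$.

To complete the partition, divide $\mathcal H$ into cells. A cell fixes all gates. If exactly one group has both gates equal to $1$, the cell also fixes that group's key. There are at most $2^{7G}\le m$ cells, and every main region is a union of cells. Make each remaining cell a region.

Take limiting parameters in which $P$ is uniform on the main regions, free gates are $1$, and free key tests are fair coins. Then $\mathbb E[c(y)]=7$. Let $\mathbb P_g$ be the distribution of $\mathbf x$ given that the main region belongs to group $g$.

**A reference distribution.** Under $\mathbb Q$, draw $s\in\{0,1\}^G$ uniformly, and set $a_{h,s_h}=0$ and $a_{h,1-s_h}=1$ for every $h$. Draw all keys uniformly and independently.

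Fix a deterministic oracle. It *opens* group $g$ when it first performs either a gate of $g$ or a $(G+1)$-st key test of $g$. By the choice of $M$, every history that has not opened $g$ has the same probability under $\mathbb P_g$ and $\mathbb Q$. Feasibility forces the oracle to open $g$ under $\mathbb P_g$. Under $\mathbb Q$, it therefore opens every group almost surely.

Let $K_g$ be the cost paid strictly before $g$ is opened. The same equality of probabilities gives $\mathbb E_{\mathbb P_g}K_g=\mathbb E_{\mathbb Q}K_g$.

**The cost of opening groups.** Work under $\mathbb Q$. If a group is opened by a gate, assign that gate's cost to the opening. Given the past, this cost has mean $1/2$, since no gate of the group has been observed. If the group is opened by key tests, assign the cost of those $G+1$ tests, which exceeds $1$.

Different openings are assigned disjoint tests. The cost assigned to the $t$-th opening has expectation at least $1/2$, and it is included in $K_g$ for each of the $G-t$ groups opened later. The oracle's expected cost on the instance is thus at least
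$$\frac1G\sum_{g=1}^G\mathbb E_{\mathbb Q}K_g\ \ge\ \frac1{2G}\sum_{t=1}^G(G-t)=\frac{G-1}{4}.$$
Its ratio to $\mathbb E[c(y)]$ is at least $(G-1)/28>(\log_2m-14)/196$. This strict bound carries over to nearby complete instances. $\blacksquare$
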